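# WHEN THE CRITIC DOES NOT EXPLORE: COUNTEREXAMPLES AND A SHORT CORRECTED REGRET PROOF FOR LITEE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

*Litee* explores by attaching a linear bandit bonus to the last layer of a value network. Its main theorem bounds the regret over $M$ episodes by $\widetilde O(\sqrt M)$ plus a network error term. We show that **this theorem is false as stated**, so it has no proof at full strength. Under the prescribed initialization, there is a two-action problem on which, at every network width, the error term vanishes and the regret is at least $M-1/4$. The bound also fails for wide networks that are given an exact embedding. We then prove a weaker, corrected theorem. With one exploration coefficient per time step and a budget on the embedding error, the same algorithm has regret $\widetilde O(\sqrt M)$ for fixed horizon, dimension and budget. The proof is a single backward induction that covers both UCB and Thompson Sampling, with no tangent kernels or covering numbers. The corrected bound is exponential in the horizon, which a known lower bound shows to be unavoidable under its hypotheses.

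## 1 INTRODUCTION

Exploration in deep reinforcement learning (RL) is inexpensive when uncertainty is measured only in the last layer of the critic. *Litee* [1] does this. It fits the last layer by ridge regression and adds an Upper Confidence Bound (UCB) bonus or a Thompson Sampling perturbation. Theorem 4.2 of [1] states a regret bound for the method, obtained by combining a regret decomposition from [4] with a neural bandit theorem from [3].

Two obstacles prevent any proof of that bound. The prescribed initialization makes the embedding zero, and the updates never move it. In addition, the regression targets contain the bonuses of later steps. These bonuses accumulate, and an action can look better merely because it has been tried.

A feature of the algorithm nevertheless leads to a short proof of a corrected bound. Each target is recorded once, and it uses the estimated value of the action played next. The bias of the targets at step $h$ is therefore an error along the trajectory at step $h+1$. The usual elliptical potential controls the Euclidean norm of such errors, so one number per time step carries the whole induction.

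This paper contains three results. First, we disprove the stated theorem for both exploration rules (Theorem 4.3). Second, we show that an exact embedding does not rescue it (Theorem 4.4). Finally, we give a self-contained proof of a corrected bound (Theorem 4.6). The last result falls short of the original claim in three respects: it changes the exploration coefficient, it assumes a bound on the embedding error, and it is exponential in the horizon.

## 2 RELATED WORK

**Multi-Armed Bandits.** Our tools come from linear bandits. Lemmas B.1 and B.2 are the elliptical potential and self-normalized bounds as in [5], reproved here. Enlarging the confidence radius to absorb biased observations follows [7; 8]. For Thompson Sampling, we adapt the comparison with a least uncertain "unsaturated" action from [6]. The authors of Neural-LinUCB [3] themselves note that their initialization gives a zero embedding. Their error term differs from that of [1], and we make no claim about their theorem. Deb et al. [9] show that the bounds for NeuralUCB and NeuralTS can be linear in the number of rounds. That concerns bounds being uninformative, whereas the bound studied here is violated.

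**Exploration in RL.** The closest predecessor of Theorem 4.6 is the work of Azizzadenesheli and Anandkumar [10]. They assume that the optimal action-value function is linear in fixed features, and they measure noise against the optimal value function, as we do. Their bounds contain products, across time steps, of quantities that measure how well the data cover the optimal actions. They obtain a frequentist bound for UCB and a Bayesian bound for posterior sampling. Our bound has no coverage quantity, allows changing features, and is frequentist for both rules.

With a simulator, Weisz et al. [11] obtain an upper bound exponential in the horizon by propagating regression errors backwards. Exponential lower bounds appear in [11; 12]. Polynomial bounds such as [4] assume closure under Bellman backups and recompute all targets in every episode. Our first counterexample is a standard combination lock, similar to the example in [14]. The second exploits the slow forgetting of uniformly averaged targets, a difficulty discussed in [13]. A bound of the same shape as that of [1] appears as Theorem 1 of [2]. All our references to numbered statements concern [1].

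## 3 METHODOLOGY

We write $[K]=\{1,\dots,K\}$ and $\|\boldsymbol x\|_{\boldsymbol A}=\sqrt{\boldsymbol x^\top\boldsymbol A\boldsymbol x}$. The vectors $\boldsymbol e_i$ are the standard basis. For scalars $x_h^m$ indexed by episodes, $\|x_h\|_2$ means $(\sum_{m=1}^M(x_h^m)^2)^{1/2}$.

### 3.1 PRELIMINARY

Consider an episodic Markov Decision Process (MDP) with horizon $H$, finite action set $\mathcal A$, transitions $\mathbb P_h$ and rewards $r_h(s,a)\in[0,1]$. Returns are undiscounted, as in the algorithm analyzed in [1]. The optimal values satisfy

$$Q_h^*=r_h+\mathbb P_hV_{h+1}^*,\qquad V_h^*(s)=\max_aQ_h^*(s,a),\qquad V_{H+1}^*=0.$$

The architecture and initialization in [1] are taken from [3]. A pair $(s,a)$ is encoded as $\boldsymbol z\in\mathbb R^d$ and embedded by a network of depth $L\ge2$ and even width $\iota$:

$$\phi(s,a|\boldsymbol W)=\sqrt\iota\,\operatorname{relu}\big(\boldsymbol W_L\operatorname{relu}(\cdots\operatorname{relu}(\boldsymbol W_1\boldsymbol z))\big)\in\mathbb R^d.$$

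In [1], $\iota$ is described as the number of parameters per layer. Either reading works below.

The *standard initialization* gives each of the first $L-1$ layers the form $\operatorname{diag}(\boldsymbol U,\boldsymbol U)$ and the last layer the form $[\boldsymbol V,-\boldsymbol V]$, with Gaussian blocks. If the two halves of $\boldsymbol z$ agree, they agree after each of the first $L-1$ layers and cancel in the last. The initial embedding is then zero.

### 3.2 *Litee* WITH ONE COEFFICIENT PER STEP

Algorithm 1 below is Algorithm 3 of [1], to which the theorem of [1] refers, except that the exploration coefficient may depend on $h$. Setting $\alpha_1=\dots=\alpha_H=\alpha$ recovers the original. We write $\phi_h^m(s,a)=\phi(s,a|\boldsymbol W_h^m)$, $V_h^m(s)=\max_aQ_h^m(s,a)$ and $V_{H+1}^m=0$.

---

**Algorithm 1** *Litee* with coefficients $\alpha_1,\dots,\alpha_H$

Initialize $\boldsymbol A_h^1=\lambda\boldsymbol I$, $\boldsymbol b_h^1=\boldsymbol 0$, $\boldsymbol\theta_h^1\sim\frac1dN(\boldsymbol 0,\boldsymbol I)$ and $Q_h^1=(\boldsymbol\theta_h^1)^\top\phi_h^1$. In episode $m=1,\dots,M$:

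1. If $m\ge2$, set $Q_h^m=(\boldsymbol\theta_h^m)^\top\phi_h^m+\alpha_h\beta_h^m$ for each $h$, where
   - for UCB, $\beta_h^m(s,a)=\|\phi_h^m(s,a)\|_{(\boldsymbol A_h^m)^{-1}}$;
   - for Thompson Sampling, $\beta_h^m(s,a)=(\boldsymbol{\Delta\theta}_h^m)^\top\phi_h^m(s,a)$, with a fresh draw $\boldsymbol{\Delta\theta}_h^m\sim N(\boldsymbol 0,(\boldsymbol A_h^m)^{-1})$ for each $h$.
2. For $h=1,\dots,H$, play $a_h^m\in\arg\max_aQ_h^m(s_h^m,a)$ and record
$$\boldsymbol\phi_h^m=\phi_h^m(s_h^m,a_h^m),\qquad q_h^m=r_h^m+V_{h+1}^m(s_{h+1}^m).$$
3. Set $\boldsymbol A_h^{m+1}=\boldsymbol A_h^m+\boldsymbol\phi_h^m(\boldsymbol\phi_h^m)^\top$, $\boldsymbol b_h^{m+1}=\boldsymbol b_h^m+q_h^m\boldsymbol\phi_h^m$ and $\boldsymbol\theta_h^{m+1}=(\boldsymbol A_h^{m+1})^{-1}\boldsymbol b_h^{m+1}$.
4. Obtain $\boldsymbol W_h^{m+1}$ by one gradient step of size $\eta$ on the squared Bellman loss. The weights $\boldsymbol W_h$ enter this loss only through the predictions $(\boldsymbol\theta_h^{m+1})^\top\phi(\cdot,\cdot|\boldsymbol W_h)$.

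---

Tie-breaking is unspecified in [1]. We allow any fixed rule, possibly randomized, that depends on the step, the state and the set of maximizers. Examples are the first maximizer and a uniformly random one.

## 4 THEORETICAL ANALYSIS

Let $\pi_m$ be the policy played in episode $m$.

**Definition 4.1.** *Cumulative Regret. As in [1],*

$$\mathrm{Regret}_M=\sum_{m=1}^M\big[V_1^*(s_1^m)-Q_1^{\pi_m}(s_1^m,a_1^m)\big].$$

Besides the standard initialization, Section 4 and Appendix D.1 of [1] list the following hypotheses.

- **(H1)** Inputs are unit vectors whose two halves agree.
- **(H2)** At the initial weights, $\nabla_{\boldsymbol W}\phi$ is Lipschitz in the input for some constant.
- **(H3)** The neural tangent kernel matrix $\boldsymbol H$ of [3] is positive definite.
- **(H4)** $Q_h^*=(\boldsymbol\theta_h^*)^\top\phi(\cdot,\cdot|\boldsymbol W_h^*)$ with $\|\boldsymbol\theta_h^*\|_2\le1$, and the embeddings have norm at most $1$.

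Let $\boldsymbol q=(q_h^m)_{m,h}$ and $\tilde{\boldsymbol q}=(Q_h^m(s_h^m,a_h^m))_{m,h}$ collect the targets and the estimates.

**Claim 4.2** (Theorem 4.2 of [1]). *There are problem-independent constants $C_1,C_2,C_3$ with the following property. Assume the standard initialization and (H1)–(H4). Let $\sigma\in(0,1)$, let $\iota$ be at least a polynomial in $L,d,1/\sigma,\log(M|\mathcal A|/\sigma)$, and use at every step*

$$\alpha=\sqrt{2\Big(d\log\big(1+\tfrac{M\log|\mathcal A|}{\lambda}\big)-\log\sigma\Big)}+\sqrt\lambda,\qquad \eta\le C_1\Big(\iota d^2M^{11/2}L^6\log\tfrac{M|\mathcal A|}\sigma\Big)^{-1}.\tag{1}$$

*Then, with probability at least $1-\sigma$,*

$$\begin{aligned}\mathrm{Regret}_M\le{}&C_2\alpha H\sqrt{Md\log\big(1+\tfrac M{\lambda d}\big)}+(4+\sqrt2)H\sqrt{MH\log\tfrac2\sigma}\\&+\frac{C_3HL^3d^{5/2}M\sqrt{\log\big(\iota+\frac1\sigma+\frac{M|\mathcal A|}\sigma\big)}}{\iota^{1/6}}\,\|\boldsymbol q-\tilde{\boldsymbol q}\|_{\boldsymbol H^{-1}}.\end{aligned}\tag{2}$$

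The statement in [1] also refers to the assumptions of [4]. Our examples have the Bellman closure property used there as well (Section 5.1).

**Theorem 4.3.** *For every $M$ and every tie-breaking rule, there is a finite MDP with $|\mathcal A|=2$, $d=12$ and $H=\lceil\log_2(8M)\rceil$ with the following property. Run Algorithm 1 from the standard initialization, with either exploration rule and any $L,\iota,\lambda,\eta,\alpha_h$. Then (H1), (H2) and (H4) hold. With probability at least $3/4$, (H3) holds and*

$$\boldsymbol q=\tilde{\boldsymbol q}=\boldsymbol 0,\qquad \mathrm{Regret}_M\ge M-\tfrac14.$$

Take $\lambda=1$ and $\sigma=1/4$. On this event the right side of Equation 2 is $O(\sqrt M\log^2M)$. Hence **Claim 4.2 is false**, whatever its constants and its width polynomial.

The next theorem replaces the standard initialization by the true weights. It uses $\eta=0$, which Equation 1 allows and which keeps the embedding exact.

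**Theorem 4.4.** *For every $M$, there is a finite MDP with the same $|\mathcal A|,d,H$ with the following property. Run the UCB version with $\boldsymbol W_h^1=\boldsymbol W_h^*$, $\eta=0$, $\lambda=1$ and the common coefficient $\alpha$ of Equation 1. Then (H1), (H2) and (H4) hold. With probability at least $1/3$, (H3) holds and $\mathrm{Regret}_M=M/3$. For $\sigma=1/4$, Equation 2 fails with probability greater than $\sigma$ once $M$, and then $\iota$, are large enough.*

Both theorems are proved in Section 5. We turn to the corrected bound, treating the initial vectors $\boldsymbol\theta_h^1$ as fixed.

**Assumption 4.5.** *For some $B>0$, all optimal values lie in $[0,B]$. The embeddings satisfy $\|\phi_h^m(s,a)\|_2\le1$. The embeddings and the initial state of episode $m$ are determined before that episode's perturbations are drawn.*

Step 4 may thus be replaced by any training rule. Given vectors $\boldsymbol\theta_h^*$ of norm at most $B$, define the embedding errors at the visited states by

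$$\varepsilon_h^m=\max_a\big|Q_h^*(s_h^m,a)-(\boldsymbol\theta_h^*)^\top\phi_h^m(s_h^m,a)\big|\qquad(m\ge2).$$

The first episode has no bonus, and we charge it $\varepsilon_h^1=2B+\|\boldsymbol\theta_h^1\|_2$. Put

$$\Lambda=d\log\big(1+\tfrac M{\lambda d}\big),\qquad \ell=\log\tfrac{4H}\sigma,\qquad c=1+\tfrac1\lambda,\qquad \rho=\sqrt{2\log\tfrac{8MH|\mathcal A|}\sigma},$$

$$\alpha_0=B\sqrt\lambda+\tfrac B2\sqrt{\Lambda+2\ell},\qquad \kappa=\begin{cases}2\sqrt{c\Lambda}&\text{for UCB},\\ 9\rho\sqrt{c(\Lambda+\ell)}&\text{for Thompson Sampling}.\end{cases}$$

**Theorem 4.6.** *Let Assumption 4.5 hold. Fix $\lambda>0$, $\sigma\in(0,1)$ and a budget $E\ge0$. Run Algorithm 1 with*

$$\alpha_{H+1}=0,\qquad \alpha_h=\alpha_0+2E+\kappa\alpha_{h+1}\quad(h\in[H]).\tag{3}$$

*With probability at least $1-\sigma$, the following holds. If some vectors $\boldsymbol\theta_h^*$ of norm at most $B$ give $\|\varepsilon_h\|_2\le E$ for all $h$, then*

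$$\mathrm{Regret}_M\le\kappa\sqrt M\sum_{h=1}^H\alpha_h+B\sqrt{MH\log\tfrac2\sigma}+2HE\sqrt M.\tag{4}$$

The proof is in Appendix A. For UCB with $\lambda\ge1$, the first term is at most the first term of Equation 2 with $C_2=2\sqrt2$ and with $\sum_h\alpha_h$ in place of $\alpha H$.

For exact embeddings, $E=2B+\max_h\|\boldsymbol\theta_h^1\|_2$ suffices, and the regret is $\widetilde O(\sqrt M)$ for fixed $d,H,B,\lambda$. If the errors after the first episode are at most $\varepsilon$, adding $\varepsilon\sqrt M$ to $E$ costs a further $\widetilde O(\varepsilon M)$. The theorem does not assert that gradient descent makes these errors small. Theorem 4.3 shows that it need not.

Solving Equation 3 bounds the first term of Equation 4 by $(\alpha_0+2E)(1+\kappa)^H\sqrt M$. Some exponential dependence is necessary in this generality. By Theorem 1 of [12], every algorithm that is given an exact embedding needs $2^{\Omega(\min\{d,H\})}$ samples, on some MDP with $\log|\mathcal A|=O(d)$, to find a $0.05$-optimal policy with probability above $0.1$. Our proofs do not use this result, and we do not claim that the base $1+\kappa$ is optimal.

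## 5 COUNTEREXAMPLES

### 5.1 THE COMMON STATE SPACE

Let $H=\lceil\log_2(8M)\rceil$ and $\mathcal A=\{0,1\}$. Choose disjoint sets $T_1,\dots,T_H\subset(0,\pi/2)$, each of size $4HM^2$. A state at step $h$ is a pair $(y,\tau)\in\{0,1\}\times T_h$. Every episode starts with $y=1$. The label $\tau$ is drawn uniformly and independently at each step, and serves only to make the inputs distinct. Encode a state and an action by

$$\boldsymbol z=(\boldsymbol p;\boldsymbol p)/\sqrt6\in\mathbb R^{12},\qquad \boldsymbol p=(y,\,1-y,\,\cos\tau,\,\sin\tau,\,a,\,1-a).$$

Then (H1) holds. So does (H2), because there are finitely many inputs.

**The kernel.** For unit inputs with inner product $t$, the kernel of [3] is $K(t)=(\widetilde\Sigma_L+\Sigma_L)/2$, where

$$\Sigma_0=\widetilde\Sigma_0=t,\qquad \Sigma_l=f_1(\Sigma_{l-1}),\qquad \widetilde\Sigma_l=\widetilde\Sigma_{l-1}f_0(\Sigma_{l-1})+\Sigma_l.$$

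Here $f_0(t)=\frac12+\frac1\pi\arcsin t$ and $f_1(t)=\frac1\pi+\int_0^tf_0$ are the usual Gaussian expectations for ReLU. Both have nonnegative Taylor coefficients, and those of $f_1$ are positive in degree one and in every even degree. The recursion preserves these properties, so $K(t)=\sum_jc_jt^j$ has them too.

Let $\boldsymbol G$ be the Gram matrix of all the inputs. Its off-diagonal entries lie in $[0,1)$. Its entrywise powers $\boldsymbol G^{\circ j}$ are positive semidefinite and converge to $\boldsymbol I$. Thus $\sum_jc_j\boldsymbol G^{\circ j}$ is positive definite.

A label repeats during the run with probability at most $H\binom M2/(4HM^2)\le1/8$. If none repeats, $\boldsymbol H$ is a principal submatrix of the matrix above, whether it is indexed by the played pairs or by all actions at the visited states. Hence (H3) holds with probability at least $7/8$.

**Realizability and closure.** At every depth and width under consideration, the network can output the ReLUs of any two linear functions of $\boldsymbol z$. The first layer computes them, the later layers copy them, and the last layer cancels the factor $\sqrt\iota$. This will give (H4).

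In both examples, the step-$h$ Bellman backup of any function with values in $[0,H]$ is a polynomial in $(y,a)$ of degree at most two with coefficients $O(H)$. Since $c_0,c_1,c_2>0$, its norm in the reproducing kernel Hilbert space of $K$ is $O(H)$, with a constant independent of $M$. This is the form of closure assumed in [4].

### 5.2 THE STANDARD INITIALIZATION

*Proof of Theorem 4.3.* First, the algorithm never changes its estimates. Suppose that $\boldsymbol W_h^m=\boldsymbol W_h^1$ and $\boldsymbol b_h^m=\boldsymbol 0$ for all $h$, as is true for $m=1$. By Section 3.1, $\phi_h^m\equiv\boldsymbol 0$. Both kinds of bonus vanish, so $Q_h^m\equiv0$. Step 3 gives $\boldsymbol b_h^{m+1}=\boldsymbol\theta_h^{m+1}=\boldsymbol 0$. The loss in Step 4 is then constant in $\boldsymbol W_h$, so the weights stay fixed. By induction, $Q_h^m\equiv0$ throughout, and the tie-breaking rule chooses every action.

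For each $h$, let $k_h$ be an action that this rule selects with probability at most $1/2$ at $(1,\tau)$, averaged over $\tau\in T_h$. Let the next bit be $y\mathbf 1\{a=k_h\}$. Pay the reward $y\mathbf 1\{a=k_H\}$ at step $H$, and nothing earlier. Then

$$Q_h^*(s,a)=y\mathbf 1\{a=k_h\}=\operatorname{relu}\big(y-\mathbf 1\{a\ne k_h\}\big).$$

The argument of the ReLU is linear in $\boldsymbol z$, so (H4) holds with $\boldsymbol\theta_h^*=\boldsymbol e_1$.

We have $V_1^*(s_1^m)=1$ and $Q_1^{\pi_m}(s_1^m,a_1^m)\le2^{1-H}\le1/(4M)$. The regret is therefore at least $M-1/4$. The probability of ever receiving a reward is at most $M2^{-H}\le1/8$. Without a reward, $\boldsymbol q=\tilde{\boldsymbol q}=\boldsymbol 0$. Excluding repeated labels as well leaves probability at least $3/4$. $\square$

This example locates an invalid step in [1]. Its Equation 20 discards the expected Bellman residuals along the optimal policy, as one could if they were nonpositive. Here the residual equals the reward, and the discarded sum is exactly $M$.

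### 5.3 AN EXACT EMBEDDING

*Proof of Theorem 4.4.* Keep $y=1$ throughout. Pay $a/3$ at step 1 and nothing afterwards. Take

$$\phi_1(s,a)=(1-a)\boldsymbol e_1+\tfrac a3\boldsymbol e_2,\quad \boldsymbol\theta_1^*=\boldsymbol e_2,\qquad \phi_h\equiv\boldsymbol e_1,\quad \boldsymbol\theta_h^*=\boldsymbol 0\quad(h\ge2).$$

The coordinates of these embeddings are nonnegative linear functions of $\boldsymbol z$, so (H4) holds.

Write $v_h^m=Q_h^m(s,0)$, which does not depend on $s$, and set $v_{H+1}^m=0$. Consider the event that $a_1^1=0$, that $v_h^1\ge-\alpha/3$ for all $h$, and that no label repeats. The first condition has probability $1/2$ by symmetry. Each $v_h^1$ with $h\le H$ is a centered Gaussian of variance at most $1/12$. The second condition thus fails with probability at most

$$He^{-2\alpha^2/3}\le(M+3)(1+M\log2)^{-16}<\tfrac1{24}.$$

The event has probability at least $\frac12-\frac1{24}-\frac18=\frac13$. We show that on it the first action is always $0$.

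Suppose that this is so before episode $n\ge2$. For $2\le m\le n$ we have $\boldsymbol A_h^m=\boldsymbol I+(m-1)\boldsymbol e_1\boldsymbol e_1^\top$. Hence $Q_1^m(s,1)=\alpha/3$ and

$$m\,v_h^m=\alpha\sqrt m+v_{h+1}^1+\sum_{t=2}^{m-1}v_{h+1}^t\ \ge\ \alpha+\sum_{t=2}^{m-1}v_{h+1}^t.$$

We claim that $v_h^m\ge\frac\alpha2(1-m2^{h-H-1})$ for these $m$. This is clear for $h=H+1$. If it holds for $h+1$, then

$$m\,v_h^m\ge\alpha+\frac\alpha2\Big(m-2-2^{h-H}\frac{m^2}2\Big)=\frac{\alpha m}2\big(1-m2^{h-H-1}\big),$$

which proves the claim. In particular,

$$v_1^n\ge\tfrac\alpha2(1-M2^{-H})\ge\tfrac{7\alpha}{16}>\tfrac\alpha3.$$

Action $0$ is chosen again. By induction, the regret is $M/3$.

Finally, let $\sigma=1/4$, and choose $M$ so large that the first line of the bound in Equation 2 is below $M/6$. The joint law of $(\boldsymbol q,\tilde{\boldsymbol q},\boldsymbol H)$ does not depend on $\iota$, while the coefficient of $\|\boldsymbol q-\tilde{\boldsymbol q}\|_{\boldsymbol H^{-1}}$ tends to zero as $\iota\to\infty$. For large $\iota$, the probability that the labels are distinct and the last term exceeds $M/6$ is below $1/12$. Equation 2 then fails with probability greater than $\frac13-\frac1{12}=\sigma$. $\square$

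Here the targets are not unbiased observations of $Q_h^*$. This bias is not accounted for when Lemma D.7 of [1] imports the bandit theorem of [3]. The term $\kappa\alpha_{h+1}$ in Equation 3 pays for it.

## 6 CONCLUSION

The regret bound stated for *Litee* fails under its own hypotheses, and it still fails with an exact embedding. A weaker bound holds when the embedding error is controlled and each step's exploration coefficient covers the error of the next step. Its proof needs one backward induction and elementary linear bandit estimates. These results concern the theoretical guarantee and do not bear on the experiments reported in [1].

## A PROOF

Let $u_h^m$ be the first optimal action at $s_h^m$. Define the value error, the action gap and the transition noise by

$$D_h^m=(V_h^m-V_h^*)(s_h^m),\qquad g_h^m=V_h^*(s_h^m)-Q_h^*(s_h^m,a_h^m),$$

$$\xi_h^m=V_{h+1}^*(s_{h+1}^m)-(\mathbb P_hV_{h+1}^*)(s_h^m,a_h^m).$$

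At the visited state, action $a$ has prediction and width

$$\mu_h^m(a)=(\boldsymbol\theta_h^m)^\top\phi_h^m(s_h^m,a),\qquad w_h^m(a)=\|\phi_h^m(s_h^m,a)\|_{(\boldsymbol A_h^m)^{-1}}.$$

We compare $V_h^m(s_h^m)$ with an upper estimate for the optimal action and a lower estimate for the played action:

$$\overline Q_h^m=(\mu_h^m+\alpha_hw_h^m)(u_h^m),\qquad \underline Q_h^m=(\mu_h^m-\alpha_hw_h^m)(a_h^m).$$

With $x_+=\max\{x,0\}$, set $Z_h^1=0$ and

$$Z_h^m=\big(\overline Q_h^m-V_h^m(s_h^m)\big)_++\big(V_h^m(s_h^m)-\underline Q_h^m\big)_+\qquad(m\ge2).$$

*Proof of Theorem 4.6.* By Lemmas B.2, B.3 and B.4, with probability at least $1-3\sigma/4$, for all $h$ and $m$,

$$\Big\|\sum_{t<m}\xi_h^t\boldsymbol\phi_h^t\Big\|_{(\boldsymbol A_h^m)^{-1}}\le\tfrac B2\sqrt{\Lambda+2\ell},\qquad \|Z_h\|_2\le\kappa\alpha_h.\tag{5}$$

These lemmas do not involve $\boldsymbol\theta_h^*$ or assume that the predictions are accurate. Work on this event, and suppose that $\|\varepsilon_h\|_2\le E$ for all $h$.

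**The induction.** We prove for $h=H,\dots,1$ that

$$\|D_h\|_2\le\kappa\alpha_h+E,\qquad \|g_h\|_2\le\kappa\alpha_h+2E.\tag{6}$$

Assume the first inequality at $h+1$. It holds at $H+1$ because $D_{H+1}=0$. By the Bellman equation, the targets decompose as

$$q_h^t=(\boldsymbol\theta_h^*)^\top\boldsymbol\phi_h^t+\xi_h^t+D_{h+1}^t+\delta_h^t,$$

where $\delta_h^t=Q_h^*(s_h^t,a_h^t)-(\boldsymbol\theta_h^*)^\top\boldsymbol\phi_h^t$ satisfies $|\delta_h^t|\le\varepsilon_h^t$. So, for $m\ge2$,

$$\boldsymbol A_h^m(\boldsymbol\theta_h^m-\boldsymbol\theta_h^*)=-\lambda\boldsymbol\theta_h^*+\sum_{t<m}\xi_h^t\boldsymbol\phi_h^t+\sum_{t<m}(D_{h+1}^t+\delta_h^t)\boldsymbol\phi_h^t.$$

Take the $(\boldsymbol A_h^m)^{-1}$-norm. The first two terms contribute at most $\alpha_0$. The third contributes at most $\|D_{h+1}+\delta_h\|_2$, because by Cauchy–Schwarz its inner product with any $\boldsymbol x$ is at most $\|D_{h+1}+\delta_h\|_2\|\boldsymbol x\|_{\boldsymbol A_h^m}$. Therefore

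$$\|\boldsymbol\theta_h^m-\boldsymbol\theta_h^*\|_{\boldsymbol A_h^m}\le\alpha_0+\kappa\alpha_{h+1}+2E=\alpha_h.$$

It follows that $|\mu_h^m(a)-Q_h^*(s_h^m,a)|\le\alpha_hw_h^m(a)+\varepsilon_h^m$ for every $a$. Applying this to $a_h^m$ and $u_h^m$ gives

$$\underline Q_h^m-\varepsilon_h^m\le Q_h^*(s_h^m,a_h^m)\le V_h^*(s_h^m)\le\overline Q_h^m+\varepsilon_h^m.$$

Hence

$$|D_h^m|\le Z_h^m+\varepsilon_h^m,\qquad 0\le g_h^m\le Z_h^m+2\varepsilon_h^m.$$

These also hold for $m=1$, since $|D_h^1|\le B+\|\boldsymbol\theta_h^1\|_2$ and $g_h^1\le B$. Taking Euclidean norms over $m$ and using Equation 5 proves Equation 6.

**From gaps to regret.** Let $R_h^m=V_h^*(s_h^m)-Q_h^{\pi_m}(s_h^m,a_h^m)\in[0,B]$ and $R_{H+1}^m=0$. Let $\mathbb E_h^m$ denote expectation given $\pi_m$ and the history through the choice of $a_h^m$. The Bellman equations give $R_h^m=g_h^m+\mathbb E_h^mR_{h+1}^m$, so

$$\mathrm{Regret}_M=\sum_{m,h}g_h^m+\sum_{m,h}\big(\mathbb E_h^mR_{h+1}^m-R_{h+1}^m\big).$$

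The first sum is at most $\sqrt M\sum_h(\kappa\alpha_h+2E)$ by Equation 6. The second consists of $MH$ martingale differences, each with conditional range of length at most $B$. By the Azuma–Hoeffding inequality, it exceeds $B\sqrt{MH\log(2/\sigma)}$ with probability at most $\sigma^2/4\le\sigma/4$. A union bound proves Equation 4. $\square$

## B LEMMAS

In the proofs below, we fix $h$ and omit it from the notation, so that $\alpha$ means $\alpha_h$. We abbreviate $w_m=w_h^m(a_h^m)$ and $V_m=V_h^m(s_h^m)$.

**Lemma B.1** (see [5]). *For every $m\le M+1$, $\log\det(\boldsymbol A^m/\lambda)\le\Lambda$. Moreover, $\sum_{m=1}^Mw_m^2\le c\Lambda$.*

*Proof.* The trace of $\boldsymbol A^m/\lambda$ is at most $d+M/\lambda$, so the first claim follows from the AM–GM inequality. Since $\det\boldsymbol A^{m+1}=(1+w_m^2)\det\boldsymbol A^m$, we get $\sum_m\log(1+w_m^2)\le\Lambda$. Now use $x\le(1+x)\log(1+x)$ and $1+w_m^2\le c$. $\square$

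**Lemma B.2** (see [5]). *With probability at least $1-\sigma/4$, the first inequality in Equation 5 holds for all $h$ and $m$.*

*Proof.* Given the history through $a^t$, the noise $\xi^t$ is centered and has range of length at most $B$. Put $\boldsymbol S_m=\frac2B\sum_{t<m}\xi^t\boldsymbol\phi^t$. By Hoeffding's lemma, for every $\boldsymbol x$,

$$\exp\big(\boldsymbol x^\top\boldsymbol S_m-\tfrac12\boldsymbol x^\top(\boldsymbol A^m-\lambda\boldsymbol I)\boldsymbol x\big)$$

is a nonnegative supermartingale starting at $1$. So is its average over $\boldsymbol x\sim N(\boldsymbol 0,\lambda^{-1}\boldsymbol I)$, which equals

$$\det(\boldsymbol A^m/\lambda)^{-1/2}\exp\big(\tfrac12\|\boldsymbol S_m\|_{(\boldsymbol A^m)^{-1}}^2\big).$$

By Ville's maximal inequality, this process ever exceeds $e^\ell$ with probability at most $e^{-\ell}=\sigma/(4H)$. Otherwise, Lemma B.1 gives $\|\boldsymbol S_m\|_{(\boldsymbol A^m)^{-1}}^2\le\Lambda+2\ell$ for all $m$. Take a union bound over $h$. $\square$

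### B.1 UCB-BASED EXPLORATION

**Lemma B.3.** *Under UCB, $\|Z_h\|_2\le\kappa\alpha_h$ for all $h$.*

*Proof.* For $m\ge2$, greedy selection gives $V_m\ge\overline Q^m$ and $V_m-\underline Q^m=2\alpha w_m$. Thus $Z^m=2\alpha w_m$, and Lemma B.1 applies. $\square$

### B.2 THOMPSON SAMPLING-BASED EXPLORATION

**Lemma B.4.** *Under Thompson Sampling, with probability at least $1-\sigma/2$, $\|Z_h\|_2\le\kappa\alpha_h$ for all $h$.*

*Proof.* Throughout, $m\ge2$. Let $\mathcal F_m$ contain the earlier episodes, the current embeddings and the current trajectory through $s_h^m$. That trajectory has not yet used the perturbation for step $h$. Given $\mathcal F_m$, therefore, $\beta^m(a):=\beta_h^m(s_h^m,a)$ is a centered Gaussian with standard deviation $w^m(a)$. Outside an event of probability $2MH|\mathcal A|e^{-\rho^2/2}=\sigma/4$,

$$|\beta^m(a)|\le\rho\,w^m(a)\quad\text{for all steps, episodes and actions.}\tag{7}$$

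Call $a$ a *candidate* if $\mu^m(a)+\rho\alpha w^m(a)\ge\overline Q^m$. The optimal action $u^m$ is a candidate because $\rho\ge1$. Let $\bar a$ be a candidate of least width, and call that width $\bar w_m$. It is $\mathcal F_m$-measurable. Equation 7 gives

$$V_m\ge\mu^m(\bar a)-\rho\alpha\bar w_m\ge\overline Q^m-2\rho\alpha\bar w_m,\qquad V_m-\underline Q^m\le(1+\rho)\alpha w_m.$$

Consequently,

$$Z^m\le2\rho\alpha(\bar w_m+w_m).\tag{8}$$

Let $I_m=\mathbf 1\{\beta^m(u^m)\ge w^m(u^m)\}$. If $I_m=1$, then $V_m\ge\overline Q^m$. Under Equation 7 the played action is then a candidate, so $I_m\bar w_m\le w_m$.

Given $\mathcal F_m$, the probability that $I_m=1$ is at least $\Pr(N(0,1)\ge1)>0.1586$. Put $x_m=\bar w_m^2/c\in[0,1]$. Since $1-e^{-x}\ge0.632x$ on $[0,1]$,

$$\mathbb E[e^{-x_mI_m}\mid\mathcal F_m]\le1-x_m/10\le e^{-x_m/10}.$$

Thus $\mathbb E\exp\big(\sum_mx_m(\frac1{10}-I_m)\big)\le1$. By Markov's inequality, the exponent is at most $\ell$ for every $h$, outside an event of probability $He^{-\ell}=\sigma/4$. On both good events, Lemma B.1 yields

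$$\sum_m\bar w_m^2\le10\Big(\sum_mw_m^2+c\ell\Big)\le10c(\Lambda+\ell).$$

Equation 8 now gives $\|Z_h\|_2\le2(1+\sqrt{10})\rho\alpha_h\sqrt{c(\Lambda+\ell)}\le\kappa\alpha_h$. $\square$
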